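# A CONDITIONAL SHARP THRESHOLD FOR POLYNOMIAL-TIME ESTIMATION OF TWO-LAYER NETWORKS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Globally optimized complexity regularization competes with the best two-layer sigmoidal network of $k$ units once the sample size is $k^{1+o(1)}$. We ask what sample size is needed when only polynomial time is allowed. The dimension $d\ge2$ is fixed, the inputs are uniform on the cube, the weights are polynomially bounded, and the network output is clipped. Under a conjecture of Applebaum, Damgård, Ishai, Nielsen and Zichron on sparse noisy parities, the answer is $k^{d+o(1)}$, which a histogram attains. With $k^{d-\varepsilon}$ observations, every polynomial-time estimator is asymptotically no better than guessing on some distribution for which a network has an arbitrarily small fixed error. Convergence also fails when the Bayes rule is exactly a network. The usual conjecture on random noisy parities gives the same lower bounds with exponent $d/2$. Under a sparse learning-with-errors hypothesis, nearly $k^2$ observations are needed even for noiseless unclipped networks, in a large fixed dimension with nonuniform inputs.

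## I. INTRODUCTION

Barron [1], [2] bounded the risk of complexity-regularized networks by an index of resolvability. For a network with $k$ units the estimation error is of order $(k\log n)/n$, whereas a traditional expansion with resolution $k$ in each of $d$ coordinates has $k^d$ terms. The bound assumes that a multimodal criterion is minimized globally, and [1] leaves open the gap between this assumption and feasible computation. Here we determine the size of that gap for two-layer networks, subject to a conjecture on noisy linear equations.

Known hardness theorems for predicting with two-layer networks let the dimension grow [3], [4], [5]. In fixed dimension there has been reason for optimism. A single unit can be optimized by exhaustive search, greedy synthesis gives risk bounds in terms of the $\ell_1$ norm of the output weights [6], and ridgelet thresholding is nearly optimal for many combinations of ridge functions [7]. Exact training of rectified linear networks is NP-hard in the plane [8], but this does not constrain an estimator that need only predict well.

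Our main result concerns uniform inputs and clipped networks with $k=n^\alpha$ units and polynomially bounded weights. Complexity regularization succeeds for every $\alpha<1$, and a histogram succeeds for $\alpha<1/d$. Under the conjecture of [14], for $\alpha>1/d$ no polynomial-time estimator succeeds, whatever the form of its output. Thus, for the worst conditional distribution of the response, the advantage of networks in the exponent of the sample size depends entirely on global optimization. This holds already for $d=2$.

The closest earlier work is that of Daniely, Linial and Shalev-Shwartz [9] and of Daniely [10], on halfspaces over sparse Boolean vectors. If the location of each nonzero entry is read as an input coordinate, their halfspaces become two-layer networks, and gaps follow in some fixed dimensions. That route cannot pass $k^{d/2}$ observations, gives nothing in the plane, and needs a large dimension to make the error of the network small. We take from [10] the device of matching a parity by a polynomial on typical inputs. The use of hashed inputs to define sparse equations is in the spirit of [15]. The new steps are a Fourier construction that places arbitrarily many indices in $d$ coordinates, and an independence bound that holds until the sample has nearly the size of the grid.

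Section II gives the approximation results and Section III the criteria and hypotheses. The threshold is proved in Section IV. Section V treats exact Bayes rules, and Section VI treats networks without clipping.

## II. NETWORK APPROXIMATION

Fix $d\ge2$. Let $\mathcal N(k,W)$ be the set of functions
$$g(x)=\beta_0+\sum_{j\le k}\beta_j\tanh(\xi_j\cdot x+\zeta_j),\qquad x\in[0,1]^d,$$
whose parameters are all at most $W$ in absolute value. The clipped output is $\bar g=\max(-1,\min(1,g))$. We write $\{t\}$ for the fractional part of $t$ and $\langle t\rangle$ for its distance to the nearest integer.

We use two systems for attaching indices $i_1(x),\dots,i_T(x)$ to a point. In both, $T$ is fixed and $m\to\infty$. Each system has a resolution $p$ and a set $G$ of good points.

*The digit system.* Here $2d$ divides $T$ and $p=m^{T/d}$. The indices are the first $T/d$ digits, in base $m$, of each coordinate. A point is good if these $T$ digits are distinct and $\langle m^jx_i\rangle\ge1/m$ for all $i\le d$ and $1\le j\le T/d$.

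*The hashed system.* Here $p\ge m^2$ is prime, and $\omega_1,\dots,\omega_T$ are nonzero vectors in $\{0,\dots,p-1\}^d$. The cell of $x$ is $u(x)=(\lfloor px_1\rfloor,\dots,\lfloor px_d\rfloor)$, and
$$h_l(u)=\lfloor m\{\omega_l\cdot u/p\}\rfloor,\qquad i_l(x)=\big(l,h_l(u(x))\big).\tag{1}$$
A point is good if $\langle px_j\rangle\ge m^{-2}$ for all $j$ and $\langle m\,\omega_l\cdot u(x)/p\rangle\ge1/m$ for all $l$.

In both systems the complement of $G$ has measure $O(1/m)$, and two independent uniform points share an index with probability $O(1/m)$. In the hashed system this holds because $\omega_l\cdot u(X)$ and $m\,\omega_l\cdot u(X)$ are uniform modulo $p$.

A *table* $\sigma$ assigns a sign to every possible index. Put $z_l(x)=\sigma(i_l(x))$. A good point has distinct indices, so for a uniformly random table its vector $z(x)$ is uniform on $\{-1,1\}^T$.

**Network Representation Theorem:** *Let $Q$ be a fixed polynomial of degree at most $D$, where $D\ge1$, and put $k=p\,m^{12dD}$. In either system, for all large $m$ and every table, there is a $g\in\mathcal N(k,k)$ with*
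$$\big|g(x)-Q(z_1(x)+\dots+z_T(x))\big|\le1\qquad(x\in G).\tag{2}$$

**Proof:** In the hashed system, define a function of period one in each of $d+1$ variables by
$$F_l(t_0,\dots,t_d)=\sigma\Big(l,\Big\lfloor m\Big\{t_0-\sum_{j=1}^d\omega_{lj}\{t_j\}/p\Big\}\Big\rfloor\Big).$$
Then $z_l(x)=F_l(\omega_l\cdot x,px_1,\dots,px_d)$. In the digit system, take $F_l(t)=\sigma(\lfloor m\{t\}\rfloor)$, evaluated at $t=m^{j-1}x_i$. In either case, if $x$ is good, $F_l$ is unchanged when each argument moves by less than $\rho=m^{-2}/(d+1)$.

Convolve $F_l$ in each variable with the Fejér kernel of order $m^3$. This kernel is a probability density with mass at most $1/(2m^3\rho)=O(1/m)$ outside $(-\rho,\rho)$. Substituting the same arguments gives a trigonometric polynomial $\phi_l(x)$ with $|\phi_l|\le1$ everywhere and $\phi_l=z_l+O(1/m)$ on $G$. It has at most $(2m^3)^{d+1}$ frequencies, all of them integer vectors with entries at most $2m^3p$ in magnitude.

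The function $\Phi=Q(\sum_l\phi_l)$ is bounded by a constant and is within $O(1/m)$ of $Q(\sum_lz_l)$ on $G$. It has at most $K=O(m^{3(d+1)D})$ frequencies, each of $\ell_1$ norm at most $\Lambda=2dDm^3p$, and its Fourier coefficients are bounded. Hence $\Phi$ is a sum of at most $K$ ridge functions $v(\xi\cdot x)$, where $v$ is a cosine of period one and bounded amplitude, and $|\xi\cdot x|\le\Lambda$.

Take knots $t_0<t_1<\cdots$ at spacing $\Delta=1/(Km)$ across $[-\Lambda,\Lambda]$, and replace each $v(t)$ by
$$v(t_0)+\sum_{i\ge1}\big(v(t_i)-v(t_{i-1})\big)\frac{1+\tanh((t-t_i)/\Delta)}2 .$$
With exact steps in place of the sigmoids the error would be $O(\Delta)$. The sigmoids add at most $O(\Delta)\sum_ie^{-2|t-t_i|/\Delta}=O(\Delta)$. The total error is therefore $O(K\Delta)=O(1/m)$.

The number of units is $O(\Lambda K^2m)=O(p\,m^{6(d+1)D+4})$, and every parameter is $O(\Lambda Km)$. Both are at most $k$ for large $m$. ∎

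**Remarks:** The grid has $p^d$ cells, but the size of the network contains only one factor of $p$. The reason is that a product of plane waves is again a plane wave. The last step of the proof works equally with threshold or rectified linear units.

The next result goes in the opposite direction. Let $\Pi$ denote averaging over the cubes of side $1/M$ in the regular partition of $[0,1]^d$.

**Averaging Lemma:** *For fixed $A$, if $k\le n$ and $g\in\mathcal N(k,n^A)$, then*
$$\|\bar g-\Pi\bar g\|_1=O\big(k(\log n)^2/M+1/n\big).\tag{3}$$

**Proof:** Restrict $g$ to a line parallel to an axis. Cut the line wherever the argument of a unit crosses a multiple of $1/2$ in $[-C\log n,C\log n]$. This makes $O(k\log n)$ pieces.

The function $\tanh$ is analytic and bounded by one in the strip $|\mathrm{Im}\,t|\le\pi/4$, and it approaches its limits exponentially. So for $C$ large, on each piece each unit is within $n^{-A-2}$ of a constant or of a Taylor polynomial of degree $O(\log n)$. On the line, $\bar g$ is thus within $1/n$ of a clipped piecewise polynomial of total variation $V=O(k\log^2n)$.

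Let $X$ be uniform, and let $X'$ be uniform in the cube containing $X$. The left side of (3) is at most $E|\bar g(X)-\bar g(X')|$. Changing one coordinate at a time bounds this by $d(V/M+2/n)$. ∎

## III. PERFORMANCE CRITERIA

### Loss Functions

The data are $n$ independent copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$, and $f^*(x)=E[Y\mid X=x]$. The squared loss and the probability of error are
$$L(f)=E(Y-f(X))^2,\qquad P_e(f)=\tfrac12\big(1-E[f^*(X)\operatorname{sgn}f(X)]\big),$$
where $\operatorname{sgn}0=1$. The Bayes error is $P_e^*=\frac12(1-E|f^*(X)|)$.

We consider three classes of distributions.

- $\mathcal A_n(\alpha,\delta)$: $X$ is uniform, and some $g\in\mathcal N(n^\alpha,n^\alpha)$ has $P\{Y\ne\bar g(X)\}\le\delta$.
- $\mathcal B_n(\alpha)$: $X$ is uniform, and some $g\in\mathcal N(n^\alpha,n^\alpha)$ has $\bar g=\operatorname{sgn}f^*$ wherever $f^*\ne0$.
- $\mathcal C_n(\alpha)$: $X$ is arbitrary, and some $g\in\mathcal N(n^\alpha,n^7)$ has $|Y-g(X)|\le1/n$ almost surely.

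### Complexity Regularization

Rounding the parameters of $g\in\mathcal N(k,n^A)$, with $k\le n$, to multiples of $n^{-A-3}$ changes $g$ by $O(n^{-2})$. The rounded network has a code of length $O(k\log n)$. The Network Convergence Theorem of [1], proved in [2], then gives the following bounds. For squared loss with clipped candidates, the global minimizer satisfies
$$E(\hat f_n(X)-f^*(X))^2=O\big(E(\bar g(X)-f^*(X))^2+(k\log n)/n\big)\tag{4}$$
for every such $g$. For zero-one loss it satisfies
$$EP_e(\hat f_n)-P_e^*=O\big(\sqrt{n^{\alpha-1}\log n}\big)\quad\text{on }\mathcal B_n(\alpha).\tag{5}$$
By (4), for every $\alpha<1$ its squared loss is $O(\delta)+o(1)$ on $\mathcal A_n(\alpha,\delta)$ and $O(n^{\alpha-1}\log n)$ on $\mathcal C_n(\alpha)$.

### Computation

**Definition:** A *polynomial-time estimator* is a randomized algorithm that, given the data and a point $x$, returns $\hat f_n(x)$ in time $n^{O(1)}$. It reads real numbers through their binary expansions. The exponent may depend on $d$ and on all other fixed constants.

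We assume $|\hat f_n|\le1$, since clipping increases neither loss.

Two random strings indexed by $m$ are *indistinguishable* if, for every constant $c$, the largest difference between their probabilities of acceptance by a circuit of size $m^c$ tends to zero. In each hypothesis below, $m$ unknowns are drawn uniformly, and one observes linear equations whose right sides carry independent noise. The assertion is that this system is indistinguishable from the same system with uniformly random right sides.

**H1 (random parities).** *For all fixed $s\ge3$, $\gamma<s/2$ and $0<\eta<1/2$, the assertion holds for $m^\gamma$ equations modulo two, each on $s$ distinct unknowns chosen at random, with noise rate $\eta$.*

**H2 (sparse parities).** *For all fixed $s,c,\gamma>0$ and $0<\eta<1/2$, the assertion holds modulo two with noise rate $\eta$, uniformly over systems of at most $m^c$ equations in which each equation has at most $s$ unknowns and any $m^\gamma$ or fewer left sides are linearly independent.*

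**H3$(s,\gamma)$ (sparse learning with errors).** *There are primes $q$ with $m^{4\gamma}\le q\le m^{O(1)}$, and noise laws on the integers $|e|\le qm^{-4\gamma}$, for which the assertion holds for $m^\gamma$ equations modulo $q$, each on $s$ distinct random unknowns with uniform nonzero coefficients.*

H1 is the usual conjecture descending from [11], [12], and it is supported by the sum-of-squares lower bounds of [13].

H2 is the binary, polynomial-time form of the assumption in [14]. It is stronger than H1. Related conjectures with a growing number of unknowns per equation are open to attacks on structured systems [16]. We use H2 only for the random systems built from (1).

H3 is the assumption of [17]; see also [18]. Its natural range is $\gamma<s-1$, where bounded sets of equations typically contain more unknowns than equations. We need $\gamma>s/2$, which is beyond the range of H1 and less well studied. H3 is used only in Section VI.

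## IV. CONVERGENCE RESULTS

Let $\hat h_n$ be the histogram with $M=\lceil n^{1/d}/\log n\rceil$ divisions per axis. It is the mean response in each cube, and zero in empty cubes.

**Network Threshold Theorem:** *Fix $d\ge2$ and let $X$ be uniform on $[0,1]^d$.*

*(a) If $\alpha<1/d$ and $A$ is fixed, then uniformly over conditional distributions of $Y$ and over $g\in\mathcal N(n^\alpha,n^A)$,*
$$EL(\hat h_n)\le L(\bar g)+o(1),\qquad EP_e(\hat h_n)\le\tfrac12E|Y-\bar g(X)|+o(1).\tag{6}$$
*In particular $EP_e(\hat h_n)\le\delta+o(1)$ on $\mathcal A_n(\alpha,\delta)$.*

*(b) Assume H2 and $\alpha>1/d$, or assume H1 and $\alpha>2/d$. Then for every $\delta>0$ and every polynomial-time estimator,*
$$\liminf_{n\to\infty}\sup_{\mathcal A_n(\alpha,\delta)}EP_e(\hat f_n)\ge\frac12,\qquad\liminf_{n\to\infty}\sup_{\mathcal A_n(\alpha,\delta)}EL(\hat f_n)\ge1.\tag{7}$$

**Remarks:** The values in (7) are those of tossing a coin and of predicting zero. Since $\delta$ is arbitrary, under H2 no polynomial-time estimator satisfies (4) with any constant, even if $k$ is replaced there by $k^{d-\varepsilon}$.

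**Proof of (a):** A cube containing $\nu$ observations has conditional mean squared error at most $2/(\nu+1)$. Hence $E\|\hat h_n-\Pi f^*\|_2^2\le2M^d/n\to0$. By (3), $\|\bar g-\Pi\bar g\|_1\to0$ uniformly.

The first bound follows from orthogonality and
$$\|\Pi f^*-f^*\|_2^2\le\|\Pi\bar g-f^*\|_2^2\le\|\bar g-f^*\|_2^2+4\|\bar g-\Pi\bar g\|_1 .$$
The second follows from
$$\int f^*\operatorname{sgn}\hat h_n\ge\|\Pi f^*\|_1-2\|\hat h_n-\Pi f^*\|_1,\qquad\|\Pi f^*\|_1\ge\int f^*\,\Pi\bar g\ge\int f^*\bar g-\|\bar g-\Pi\bar g\|_1 .\quad∎$$

The rest of this section proves (b).

### Choice of Parameters

The Representation Theorem will be applied with $D\le C\sqrt T$, where $C$ does not depend on $T$.

Under H1 we use the digit system, with $m$ the least integer such that $m^{(T-2)/2}\ge n+1$. For $k=p\,m^{12dD}$,
$$\frac{\log k}{\log n}\to\frac{2(T/d+12dD)}{T-2}.$$
This is less than $\alpha$ when $T$ is a large constant.

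Under H2 we use the hashed system. Fix an integer $J\ge2$ with $\alpha d(1-1/J)>1$. For an integer $r>2d$ put
$$\theta=\frac1{4J},\qquad T=\frac{16r}{\theta^2}.$$
Let $m$ be the least integer with $m^{(r-1)(1-1/J)}\ge n+1$. Let $p$ be a prime between $m^{(r-1)/d}$ and twice that number. The number of cells $N=p^d$ then satisfies
$$m^{r-1}\le N\le2^dm^{r-1},\qquad(n+1)/N\le N^{-4\theta}.\tag{8}$$
Moreover
$$\frac{\log k}{\log n}\to\frac{1/d+12dD/(r-1)}{1-1/J}.$$
Since $D=O(\sqrt r)$, this is less than $\alpha$ when $r$ is a large constant.

In both cases, the networks in (2) belong to $\mathcal N(n^\alpha,n^\alpha)$ for large $n$.

### Independence of the Sampled Cells

Say that two cells *agree* at position $l$ if they have the same value of $h_l$. Call a nonempty set $U$ of cells *closed* if each $u\in U$ has at least $T/4$ positions at which it agrees with some other member of $U$.

**Sampling Lemma:** *For large $m$ the vectors $\omega_l$ can be chosen so that, among $n+1$ independent uniform cells, with probability tending to one no cell occurs more than $J$ times and there is no closed set of size at most $m^{\theta/2}$.*

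**Proof:** Choose the $\omega_l$ independently and uniformly. If $u$ and $u+v$ agree at $l$, then $\langle\omega_l\cdot v/p\rangle<1/m$. For $v\ne0$ modulo $p$, this has probability at most $3/m$. The chance that it holds at $r$ positions for some $v\ne0$ is at most $N2^T(3/m)^r=O(1/m)$. We can therefore fix nonzero $\omega_l$ for which *distinct cells agree at fewer than $r$ positions*.

By (8), some cell occurs $J+1$ times with probability at most $N\cdot N^{-(J+1)/J}\to0$.

We next count closed sets $U$ of size $t$. For each $u\in U$, select $T/4$ positions, and assign to each of them another member of $U$ that agrees with $u$ there. For a given $u$, no member is assigned $r$ times.

Mark the members of $U$ independently with probability $\theta$. Let $V_u$ count the selected positions of $u$ whose assigned member is marked. Then $EV_u=\theta T/4\ge2r$ and $\operatorname{Var}V_u\le r\theta T/4$. Chebyshev's inequality gives
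$$P\{V_u<r\}\le\frac{16r}{\theta T}=\theta .$$
Let $U_0$ consist of the marked cells and those with $V_u<r$. For some marking, $|U_0|\le2\theta t$.

Every cell of $U\setminus U_0$ agrees with members of $U_0$ at $r$ positions. It is determined by listing those positions and members. So there are at most $(N+1)^{2\theta t}(Tt)^{rt}$ closed sets of size $t$.

Each of them lies in the sample with probability at most $N^{-4\theta t}$. For $t\le m^{\theta/2}$ we have $t^r\le N^\theta$. The total probability is thus at most $\sum_{t\ge1}(2T^rN^{-\theta})^t$, which tends to zero. ∎

### The Reduction

For $S\subset\{1,\dots,T\}$ write $\chi_S(x)=\prod_{l\in S}z_l(x)$. Call a nonempty family $\mathcal S$ of such sets *admissible* in the following cases.

- In the digit system, it consists of all sets of size $s$, where $s$ is $T-1$ or $T$.
- In the hashed system, the symmetric difference of any $j$ distinct members, $1\le j\le J$, has at least $T/4$ elements.

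Given constants $a$ and $b>0$ with $|a|+b<1$, let $P_\sigma$ be the distribution with uniform $X$ and
$$f^*(x)=1_G(x)\Big(a+\frac b{|\mathcal S|}\sum_{S\in\mathcal S}\chi_S(x)\Big).\tag{9}$$

**Correlation Lemma:** *Assume H1 for the digit system or H2 for the hashed system, and let $\mathcal S$ be admissible. Draw $\sigma$ uniformly and the data from $P_\sigma$. Independently draw $X_0$ uniformly from the cube and $S_0$ uniformly from $\mathcal S$. Then for every polynomial-time estimator*
$$E\big[1_G(X_0)\hat f_n(X_0)\chi_{S_0}(X_0)\big]\to0.\tag{10}$$

**Proof:** Write right sides modulo two as signs. We first show how one noisy parity supplies several independent responses.

For $j\le J$ (with $J=1$ in the digit system), let $\pi_{\pm1}$ be the law of $j$ independent signs with mean $a\pm b$. Put $\eta=\frac12\big((1-|a|-b)/2\big)^J$. Given a sign $w$, draw from
$$\frac{(1-\eta)\pi_w-\eta\,\pi_{-w}}{1-2\eta}.\tag{11}$$
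This is a probability distribution, because every atom of $\pi_w$ has mass at least $2\eta$. If $w$ equals $\chi$ with probability $1-\eta$ and $-\chi$ otherwise, the result has exactly the law $\pi_\chi$. Here and below, random draws are implemented to exponentially small error.

*Hashed system.* Draw $(X_i,S_i)$, $0\le i\le n$, independently and uniformly. For each distinct pair $(u,S)=(u(X_i),S_i)$, form one equation on the unknowns $(l,h_l(u))$, $l\in S$. With probability tending to one, the conclusions of the Sampling Lemma hold and, by (8), the cell of $X_0$ contains no other $X_i$. Condition on such a draw.

Suppose a nonempty set of left sides sums to zero. Those belonging to any one cell number at most $J$, so by admissibility their sum contains at least $T/4$ unknowns. Each of these unknowns must be cancelled by another cell. The cells involved therefore form a closed set. It follows that any $m^{\theta/2}$ or fewer left sides are independent. There are $Tm$ unknowns and $m^{O(1)}$ equations, so H2 applies.

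Consider the following test of the right sides. Use (11) to generate, from each equation, the responses of the good training points belonging to it. Give the other training points fair random signs. Run the estimator, and accept with probability
$$\tfrac12\big(1+1_G(X_0)\hat f_n(X_0)w_0\big),$$
where $w_0$ is the right side belonging to $(X_0,S_0)$. This right side was not used for training.

If the right sides are uniform, the test accepts with probability $1/2$. If they are noisy parities, the conditional probability of acceptance exceeds $1/2$ by $(1-2\eta)/2$ times the conditional value of (10). H2 says that this difference tends to zero uniformly over the draws on which we conditioned.

*Digit system.* Take $n+1$ random equations on $s$ unknowns each. H1 applies, since $(T-2)/2<s/2$. For each $i$ draw $T$ independent uniform digits and a uniform $S_i$. If a digit is repeated, keep these digits. Otherwise replace them: put the unknowns of the $i$th equation in random order in the positions $S_i$, and put a uniformly chosen unused digit in the remaining position, if there is one.

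Draw $X_i$ uniformly among points with the resulting digits. The pairs $(X_i,S_i)$ are then independent and uniform, and the same test proves (10). ∎

**Proof of (b):** We may assume $\delta<1$. Take $\mathcal S=\{\{1,\dots,T\}\}$, $a=0$ and $b=1-\delta/2$. Put $R=\sqrt{2T/\delta}$. Let $Q$, of degree at most $R$, interpolate the values $2(-1)^{(T-v)/2}$ at the even integers $v\in[-R,R]$.

Since $T$ is even, the network in (2) has $\bar g=\prod_lz_l$ at every good point with $|\sum_lz_l|\le R$.

Consider the measure of the remaining good points as a function of $\sigma$. Its mean is at most $\delta/2$, by Chebyshev's inequality. Its variance is $O(1/m)$, because points that share no index have independent vectors $z$. At good points, $Y$ differs from $\prod_lz_l$ with probability $\delta/4$. Hence $P_\sigma\in\mathcal A_n(\alpha,\delta)$ with probability tending to one.

Apply (10) to $\hat f_n$ and to $\operatorname{sgn}\hat f_n$. Averaged over $\sigma$, each has correlation $o(1)$ with a new response. The average squared loss is therefore at least $1-o(1)$, and the average probability of error is $1/2+o(1)$. Both losses are bounded, so (7) follows. ∎

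## V. CLASSIFICATION

The networks in (7) have a small approximation error. We now remove that error, so that the bound (5) is a negative power of $n$.

**Network Classification Theorem:** *Fix $d\ge2$. If $\alpha<1/d$, then $EP_e(\hat h_n)-P_e^*\to0$ uniformly on $\mathcal B_n(\alpha)$. Assume instead H2 and $\alpha>1/d$, or H1 and $\alpha>2/d$. Then there is a constant $c=c(d,\alpha)>0$ such that every polynomial-time estimator has*
$$\liminf_{n\to\infty}\sup_{\mathcal B_n(\alpha)}\big(EP_e(\hat f_n)-P_e^*\big)\ge c.\tag{12}$$

**Proof:** On $\mathcal B_n(\alpha)$ we have $\frac12E|Y-\bar g(X)|=P_e^*$, so the first claim follows from (6).

For (12) we use the familiar correlation between parities and conjunctions. We need an admissible family of $T$ sets whose indicator vectors form a basis modulo two.

In the digit system, take all sets of size $T-1$. They form a basis because $T$ is even.

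In the hashed system, choose $T$ sets independently and uniformly. They form a basis with probability greater than $1/4$. By Hoeffding's inequality they fail to be admissible with probability at most $(T+1)^Je^{-T/8}$. So a suitable family exists when $r$ is large.

In (9) take $b=1/3$ and $a=-b(1-1/T)$. The average of the $\chi_S$ equals one if all $z_l=1$, and it is at most $1-2/T$ otherwise. On $G$, therefore, $f^*=b/T$ in the first case and $f^*\le-b/T$ in the second. The Representation Theorem with $Q(v)=2(v-T+1)$ shows that $P_\sigma\in\mathcal B_n(\alpha)$ for every $\sigma$.

Averaging over $\sigma$, we have $Ef^*(X)=a+o(1)$ and $E\max(f^*(X),0)=2^{-T}b/T+o(1)$. Hence
$$E|f^*(X)|=|a|+2^{1-T}b/T+o(1).$$
On the other hand, (9) and (10) give
$$E[f^*(X_0)\operatorname{sgn}\hat f_n(X_0)]\le|a|+o(1).$$
This proves (12) with $c=2^{-T}/(3T)$. ∎

**Remarks:** In the plane, with $\alpha$ slightly above $1/2$, the global minimizer approaches the Bayes error at a rate near $n^{-1/4}$. Under H2, no polynomial-time estimator converges uniformly on this class at all.

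## VI. NETWORKS WITHOUT CLIPPING

Clipping, or taking a sign, was essential above. If the inputs may have any distribution, as they may in [1], there is a gap even when the network itself fits the response.

**Noiseless Network Theorem:** *Assume H3$(s,\gamma)$ with $s$ even and $\gamma>s/2$. For each $\alpha$ with $s/(2\gamma)<\alpha<1$, there is a fixed dimension $d$ in which (7) holds with $\mathcal C_n(\alpha)$ in place of $\mathcal A_n(\alpha,\delta)$.*

The input will be an encryption of the response, as in Kearns and Valiant [19]. Decryption is made additive by the observation that two nearby residues rarely lie on opposite sides of zero, which is used for two-party secret sharing in [20].

**Proof:** Let $m=\lceil(n+1)^{1/\gamma}\rceil$, so that $|e|/q\le n^{-4}$. Put $\Delta=\lfloor q/n^2\rfloor$ and $\tau=\Delta/q\in[n^{-2}/2,n^{-2}]$. Given an equation
$$w=\sum_{j\le s}a_j\sigma_{i_j}+e\pmod q,$$
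draw a fair sign $Y$ and set $v=w+Y\Delta\bmod q$.

Choose $0<\varepsilon<\min(1/2,\ \alpha-s/(2\gamma))$ and put $B=\lceil n^\varepsilon\rceil$. Let the coordinates $x_1,x_2\in\{1,\dots,m^{s/2}\}$ encode the first and second halves of $(i_1,\dots,i_s)$. Let the other coordinates be the digits of $a_1,\dots,a_s,v$ in base $B$. The number $d$ of coordinates can be held fixed. Division by $n$ will place $x$ in the unit cube.

Define
$$t=\Big\{\frac{v-\sum_{j\le s/2}a_j\sigma_{i_j}}q\Big\},\qquad t'=\Big\{\frac{\sum_{j>s/2}a_j\sigma_{i_j}}q\Big\}.$$
Then $t-t'=Y\tau+e/q$ modulo one. Call the example *regular* if $3\tau\le t'\le1-3\tau$. In that case $\tau\le t\le1-\tau$, and, as real numbers,
$$|(t-t')/\tau-Y|\le2n^{-2}.\tag{13}$$

For uniform $\sigma$, the variable $qt'$ is uniform modulo $q$. So an example is irregular with probability at most $7n^{-2}$. Let $P_\sigma$ be the conditional law of $(x,Y)$ given regularity, discarding the $O(n^{-2})$ fraction of $\sigma$ for which it is undefined. Averaged over $\sigma$, conditioning changes the law of $n+1$ examples by $O(1/n)$ in total variation.

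When the right sides are uniform, $Y$ is independent of $x$. Train on $n$ examples and compare the prediction with the last response. By H3, both $\hat f_n$ and its sign have average correlation $o(1)$ with that response. It remains to show that $P_\sigma\in\mathcal C_n(\alpha)$.

When $x_1=I$, we have $t=\{\lambda_I(x)\}$ for a linear form $\lambda_I$ in the digits. Its coefficients may be reduced to $[0,1)$, so that $0\le\lambda_I\le dB$. On regular examples with $x_1=I$ we have $\langle\lambda_I\rangle\ge\tau$, and therefore
$$t=n^3\tanh(\lambda_I/n^3)-\sum_{j=1}^{dB}\frac{1+\tanh(n^3(\lambda_I-j))}2+O(n^{-4}).\tag{14}$$

Each unit here has the form $\tanh\mu(x)$ with $|\mu|\le n^4$. Replace it by
$$\tanh\big(n^5(x_1-I)+\mu(x)\big)-\tanh\big(n^5(x_1-I)\big).$$
This equals $\tanh\mu(x)$ when $x_1=I$, and it is $O(e^{-n^5})$ at the other integers. Sum over $I$, keeping the constant term of (14) once. The result represents $t$ within $O(n^{-4})$ on all regular examples.

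Treat $t'$ in the same way, using $x_2$. By (13), the difference of the two networks, divided by $\tau$, is within $1/n$ of $Y$. It has $O(m^{s/2}B)=o(n^\alpha)$ units. After the inputs are rescaled, its parameters are $O(n^6)$. ∎

**Remarks:** If H3 holds throughout its natural range, then $\alpha$ may be any number above $1/2$. For every $\varepsilon>0$ there is then a fixed dimension in which polynomial-time estimation of noiseless networks with $k$ units requires $k^{2-\varepsilon}$ observations.

We do not know whether this exponent 2 is sharp. Nor do we know whether H1 alone implies the threshold $1/d$ of Sections IV and V.

## REFERENCES

[1] A. R. Barron, "Statistical properties of artificial neural networks," *Proc. 28th IEEE Conf. Decision and Control*, pp. 280-285, 1989.

[2] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, Kluwer, pp. 561-576, 1991.

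[3] A. R. Klivans and A. A. Sherstov, "Cryptographic hardness for learning intersections of halfspaces," *J. Comput. System Sci.*, vol. 75, pp. 2-12, 2009.

[4] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," *Conf. Learning Theory*, 2021.

[5] S. Li, I. Zadik and M. Zampetakis, "On the hardness of learning one hidden layer neural networks," arXiv:2410.03477, 2024.

[6] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, pp. 64-94, 2008.

[7] E. J. Candès, "Ridgelets: estimating with ridge functions," *Ann. Statist.*, vol. 31, pp. 1561-1599, 2003.

[8] V. Froese and C. Hertrich, "Training neural networks is NP-hard in fixed dimension," *Adv. Neural Inform. Processing Systems*, 2023.

[9] A. Daniely, N. Linial and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," *Adv. Neural Inform. Processing Systems*, 2013.

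[10] A. Daniely, "Complexity theoretic limitations on learning halfspaces," *ACM Symp. Theory of Computing*, 2016.

[11] U. Feige, "Relations between average case complexity and approximation complexity," *ACM Symp. Theory of Computing*, 2002.

[12] M. Alekhnovich, "More on average case vs approximation complexity," *IEEE Symp. Foundations of Computer Science*, 2003.

[13] P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer, "Sum of squares lower bounds for refuting any CSP," *ACM Symp. Theory of Computing*, 2017.

[14] B. Applebaum, I. Damgård, Y. Ishai, M. Nielsen and L. Zichron, "Secure arithmetic computation with constant computational overhead," *CRYPTO*, 2017.

[15] B. Applebaum and P. Raykov, "Fast pseudorandom functions based on expander graphs," *Theory of Cryptography Conf.*, 2016.

[16] I. C. Oliveira, R. Santhanam and R. Tell, "Expander-based cryptography meets natural proofs," *Innovations in Theoretical Computer Science*, 2019.

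[17] A. Jain, H. Lin and S. Saha, "A systematic study of sparse LWE," *CRYPTO*, 2024.

[18] K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan, "Near-optimal time-sparsity trade-offs for solving noisy linear equations," arXiv:2411.12512, 2024.

[19] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. Assoc. Comput. Mach.*, vol. 41, pp. 67-95, 1994.

[20] E. Boyle, L. Kohl and P. Scholl, "Homomorphic secret sharing from lattices without FHE," *EUROCRYPT*, 2019.
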